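# One Price per Provider: A Simple Proof for Buying Data under a Variance Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst buys one unbiased estimate from each of $n$ strategic providers. The estimates are uncorrelated, their variances come from a public menu $v_1<\dots<v_m$, and their costs are private. Cummings, Ligett, Roth, Wu and Ziani gave a truthful-in-expectation mechanism that has optimal expected cost and nearly meets any feasible variance target. Their proof uses the extreme points of a linear program, randomized rounding and VCG payments.

We obtain their guarantees without these tools, by offering each provider a price per unit of precision that depends only on the other providers' reports. The mechanism is deterministic and truthful. Its total cost is at most the optimum of their linear program, and it exceeds the target variance by a factor of at most $1+(v_m/v_1-1)/n$. It is individually rational under their condition on the entrance reward. The same argument also proves the theorem for their original mechanism, whenever its payments are defined.

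## 1 Introduction

We study an analyst who wants to estimate a population mean from data held by others. Each data provider can deliver an estimate at several levels of variance, and only he knows what each level costs him. The analyst chooses one level per provider and takes a weighted average of the estimates. She wants this average to meet a variance target at the least total cost, and she wants the providers to reveal their costs honestly.

The model is due to Cummings, Ligett, Roth, Wu and Ziani [3], who motivate it with two kinds of provider:

- Individuals who add noise to their own data, and who mind more when less noise is added.
- Organizations that run surveys, and that must recruit more participants to lower the variance.

In neither case need the costs be convex or follow any formula. We likewise allow arbitrary costs.

### 1.1 Our Results and Techniques

The main theorem of [3] says that truthfulness and optimal cost can be had together, with a small violation of the variance constraint. Its proof has several stages. The KKT conditions eliminate the weights, and the resulting integer program is relaxed to a linear program. A perturbation argument describes the extreme points, and the ellipsoid method with continued-fraction rounding finds an optimal one. An assignment is then sampled from that point. Truthfulness comes from a general theorem on maximal-in-distributional-range (MIDR) mechanisms, and individual rationality from a comparison with $n$ further linear programs.

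We replace these stages by one rule. Call the reciprocal of a variance its *precision*. Precisions add under inverse-variance weighting, so the analyst is buying a single commodity. Raise its price from zero, and let every provider supply whatever is most profitable for him.

> *Buy from a provider, at the current price, as soon as the others supply so much that he could reach the target by supplying his maximum.*

Each guarantee is an observation about this rule.

- A provider cannot affect his own price, so he has no reason to lie.
- The price is nonnegative, so he loses at most the cost of his cheapest level.
- At the first purchase, supply is already within one provider's range of the target. This bounds the variance.
- Just before the last purchase, supply is still below the target. This bounds the cost.

**Theorem 1** (Informal)**.** *For uncorrelated estimates, any finite menu and any feasible target $\alpha$, there is a deterministic, polynomial-time, dominant strategy truthful mechanism with the following guarantees. Its total cost is at most that of any lottery whose expected precision meets the target. It outputs an unbiased linear estimator whose variance exceeds $\alpha$ by at most $\alpha(v_m/v_1-1)/n$.*

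The proof, in Sections 3 and 4, uses no outside result beyond the Cauchy–Schwarz inequality. It also gives somewhat more than [3]. Nothing is left to expectation over a lottery, and a factor of $1+\varepsilon$ in the variance needs only $(v_m/v_1-1)/\varepsilon$ providers rather than $(v_m/v_1-1)(1/\varepsilon+1)$.

The formal theorem of [3] names a particular mechanism, which is different from ours. In Section 5 we derive that statement as well, from the same lemmas. The proof of Theorem 1 does not depend on that section.

### 1.2 Related Work

The closest work is [3], which belongs to a line of research on buying private data begun by Ghosh and Roth [7]. We take from [3] the model, the passage to precisions, the cost benchmark and the entrance reward. More recently, Hu, Wainwright and Bates [8] use a price per unit of Fisher information to select a single provider with linear costs.

The linear program of [3] is the relaxation of a multiple-choice knapsack problem. Our rising price is a form of the classical greedy method for that relaxation, studied by Sinha and Zoltners [12] and Zemel [13]. Lemma 2 is the standard Lagrangian argument of Everett [6]. One can shorten the extreme point argument of [3] by quoting this theory, or by counting basic variables. Doing so still leaves a lottery, VCG payments and the auxiliary linear programs. Our proof needs none of these.

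Pricing each agent from the others' reports is also an old idea. See Kovalenkov [9] and Córdoba and Hammond [4] on exchange economies, and Segal [11] on monopoly pricing. Our purchase test, which looks only at rivals' supply, resembles the clinching test of Ausubel [1]. Giving up a marginal trade to gain truthfulness goes back to McAfee [10]. What we add is the particular test and the proof that it gives both the cost bound and the variance bound for arbitrary costs. We have not seen this argument elsewhere.

Finally, truthful mechanisms for knapsack-type problems are usually obtained by optimizing over a restricted range and charging VCG payments. Dobzinski and Dughmi [5] do this with lotteries. Chau, Elbassioni and Khonji [2] do it deterministically, with a slight violation of the capacity.

## 2 Preliminaries and Model

There are $n$ providers and a menu of variances $0<v_1<\dots<v_m$. At level $j$, provider $i$ incurs a cost $c_{ij}\in\mathbb R$ and delivers an unbiased estimate $\mu_i$ of $\mu$ with variance $v_j$. Estimates of different providers are uncorrelated. As in [3], providers may misreport their costs but not their data or its variance.

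The analyst chooses an *assignment* $y\in[m]^n$ of levels and outputs $\widehat\mu=\sum_i w_i\mu_i$ with $\sum_i w_i=1$, which is unbiased. Her target variance is $\alpha$. We assume throughout that the target is *feasible*, meaning that $\alpha\ge v_1/n$.

### 2.1 Mechanism Design Basics

A mechanism maps reported costs to an assignment and to payments. A provider's utility is his payment minus his true cost. The mechanism is *(dominant strategy) truthful* if an honest report maximizes each provider's utility, whatever the others report. It is *individually rational* if an honest report always gives nonnegative utility. For a randomized mechanism, both definitions use expected utility.

As in [3], every payment includes an *entrance reward* $R$, fixed before the reports are made.

## 3 Rewriting the Problem

Write

$$q_j=\frac1{v_j},\qquad Q=\frac1\alpha,\qquad \delta=\frac{v_m/v_1-1}{n}.$$

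Then $q_1>\dots>q_m>0$, and feasibility says that $Q\le nq_1$. The total precision and total cost of an assignment $y$ are

$$T(y)=\sum_i q_{y_i},\qquad C(y)=\sum_i c_{i,y_i}.$$

We always use the weights $w_i=q_{y_i}/T(y)$, for which

$$\operatorname{Var}(\widehat\mu)=\sum_i\frac{q_{y_i}^2v_{y_i}}{T(y)^2}=\frac1{T(y)}.$$

No other weights do better, since Cauchy–Schwarz gives $1=(\sum_i w_i)^2\le T(y)\sum_i w_i^2v_{y_i}$. So $y$ can meet the target exactly when $T(y)\ge Q$. A small shortfall does little harm.

**Lemma 1.** *If $T(y)\ge Q-(q_1-q_m)$, then $\operatorname{Var}(\widehat\mu)\le(1+\delta)\alpha$.*

*Proof.* We have $q_1-q_m=\delta nq_m\le\delta\,T(y)$. Hence $Q\le(1+\delta)T(y)$. □

A *lottery* is a matrix $x\ge0$ whose rows sum to one, where $x_{ij}$ is the probability that provider $i$ gets level $j$. Assignments are a special case. We extend $T$ and $C$ to lotteries by taking expectations. The benchmark of [3] is

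$$\mathrm{OPT}=\min_{x\in S_\alpha}C(x),\qquad S_\alpha=\{\text{lotteries }x: T(x)\ge Q\}.$$

In particular, $\mathrm{OPT}$ is at most the cost of any assignment that meets the target.

Call level $j$ a *favorite* of provider $i$ at price $\lambda$ if it maximizes $\lambda q_j-c_{ij}$ over the menu.

**Lemma 2.** *If a lottery $x$ uses only favorites at a common price $\lambda\ge0$, and $T(x)\le Q$, then $C(x)\le\mathrm{OPT}$.*

*Proof.* Such an $x$ maximizes $\lambda T-C$ over all lotteries. So every $x'\in S_\alpha$ satisfies $C(x')-C(x)\ge\lambda\,(T(x')-T(x))\ge0$. □

## 4 A Deterministic Mechanism via Posted Prices

The mechanism simulates a price *clock* on the reported costs. The clock starts at $\lambda=0$, with each provider $k$ holding a cheapest level $y_k$. A *move* raises $\lambda$, possibly by zero, to the first price at which some provider has a favorite more precise than the level he holds. It then switches that one provider to that level. Explicitly, the new price is

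$$\min_{k,\ j<y_k}\ \frac{c_{kj}-c_{k,y_k}}{q_j-q_{y_k}},$$

and we set $y_k=j$ for one minimizing pair $(k,j)$, breaking ties by any fixed rule.

As the price rises, a favorite can be overtaken only by a more precise level, and the move stops as soon as such a level draws even. This gives three properties.

- **(a)** Every provider always holds a favorite at the current price.
- **(b)** If a move raises the price from $\lambda$ to $\lambda'$, then the levels held before the move are the most precise favorites at every price in $[\lambda,\lambda')$.
- **(c)** No provider's precision or cost ever decreases. Indeed, a switch at price $\lambda$ raises the mover's cost by $\lambda$ times his gain in precision.

---

**Algorithm 1** Posted-Price Mechanism for Buying Estimates

**Input:** reported costs $\{c_{ij}\}$, menu $\{v_j\}$, target $\alpha$, entrance reward $R$.

Run the clock. At the start and after each move, *serve* every provider $i$ who has not yet been served and who passes the test

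$$\sum_{k\ne i}q_{y_k}\ \ge\ Q-q_1. \tag{1}$$

To serve $i$, record his current level as $z_i$ and the current price as $\lambda_i$. Served providers remain in the simulation and may move again, but their records do not change. Stop once everyone has been served.

Buy level $z_i$ from each provider $i$, and pay him $R+\lambda_iq_{z_i}$.

**Output:** $\widehat\mu=\sum_i q_{z_i}\mu_i/T(z)$.

---

A move is available until everyone holds level $1$. By then everyone passes (1), because $Q\le nq_1$. So the algorithm stops within $n(m-1)$ moves, each taking $O(nm)$ arithmetic operations.

**Theorem 2.** *For any costs and any feasible target $\alpha$, Algorithm 1 is dominant strategy truthful and selects an assignment $z$ with $C(z)\le\mathrm{OPT}$. Moreover:*

1. *Its estimate is unbiased and has $\operatorname{Var}(\widehat\mu)\le(1+\delta)\alpha$. In particular, for any $\varepsilon>0$, the variance is at most $(1+\varepsilon)\alpha$ whenever $n\ge(v_m/v_1-1)/\varepsilon$.*
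2. *It is individually rational if $R\ge\max_i\min_jc_{ij}$.*

The weights sum to one, so the estimate is unbiased. The next three lemmas prove the remaining claims.

### 4.1 Variance Violation

**Lemma 3.** $\operatorname{Var}(\widehat\mu)\le(1+\delta)\alpha$.

*Proof.* Let $y$ be the assignment held when the first provider is served. By (1), the others supply at least $Q-q_1$, and he supplies at least $q_m$. Nobody is served earlier, so (c) gives

$$T(z)\ge T(y)\ge Q-q_1+q_m.$$

Now apply Lemma 1. □

### 4.2 Total Cost

**Lemma 4.** $C(z)\le\mathrm{OPT}$.

*Proof.* If no move is made, every provider sells a cheapest level and the claim is clear. Otherwise, let $y$ be the assignment held just before the last move. Some provider $i$ fails (1) at $y$, so

$$T(y)<Q-q_1+q_{y_i}\le Q.$$

By (a) and Lemma 2, $C(y)\le\mathrm{OPT}$.

The provider who makes the last move has already been served, since his own move cannot change the outcome of his test. Hence every provider $k$ sells either $y_k$ or a level that he held earlier. By (c), $C(z)\le C(y)$. □

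### 4.3 Truthfulness and Individual Rationality

**Lemma 5.** *Algorithm 1 is truthful, and an honest provider $i$ has utility at least $R-\min_jc_{ij}$.*

*Proof.* We claim that $\lambda_i$ is the least price $\lambda\ge0$ at which the other providers have favorites of total precision at least $Q-q_1$. They have such favorites at $\lambda_i$, by (a) and (1). The clock went past every smaller nonnegative price while $i$ was failing (1), so by (b) they have none at such a price.

This description of $\lambda_i$ does not involve $i$'s report. Whatever he reports, his utility is therefore $R+\lambda_iq_j-c_{ij}$ for some level $j$, with the same $\lambda_i$. By (a), an honest report gets him a level that maximizes this quantity. Since $\lambda_i\ge0$, the maximum is at least $R-\min_jc_{ij}$. □

This completes the proof of Theorem 2, and hence of Theorem 1.

## 5 Recovering the MIDR Mechanism

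The assignment $z$ may fall short of precision $Q$, just as the assignment sampled in [3] may. The lottery of [3] does, however, reach $Q$ in expectation. We now show that our lemmas cover that mechanism too.

The mechanism of [3] chooses an optimal extreme point $x^*$ of $S_\alpha$, samples an assignment from it, and uses the weights of Section 3. It pays provider $i$

$$R+\mathrm{OPT}_{-i}-\sum_{k\ne i}\sum_jx^*_{kj}c_{kj},$$

where $\mathrm{OPT}_{-i}$ is the optimum with $i$ removed. These payments are defined only if the target stays feasible without $i$, that is, if $Q\le(n-1)q_1$. This is implicit in [3]. Algorithm 1 needs no such condition.

**Theorem 3** ([3, Theorem 2], with a sharper variance bound)**.** *For any feasible target, the mechanism of [3] has minimum expected cost over $S_\alpha$, and every assignment it can sample has $\operatorname{Var}(\widehat\mu)\le(1+\delta)\alpha$. Whenever its payments are defined, it is truthful in expectation, and it is individually rational if $R\ge\max_i\min_jc_{ij}$.*

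*Proof.* The cost claim holds by definition. For the variance, run the clock until the total precision first reaches $Q$. If this happens at the start, the starting assignment is optimal and meets the target.

Otherwise, let $y$ and $y'$ be the assignments before and after the last move. Both consist of favorites at the price of that move, and $T(y)<Q\le T(y')$. Their mixture of expected precision exactly $Q$ is optimal by Lemma 2. They differ in only one provider, so this mixture can produce only $y$ or $y'$, and both satisfy the hypothesis of Lemma 1.

Thus, for every real cost matrix, some optimal lottery obeys the variance bound in all of its realizations. Each extreme point of $S_\alpha$ is the unique optimum for some cost matrix: minimize the sum of the slacks of the inequalities that are tight at that point. So every extreme point obeys the bound.

The rest is the usual VCG calculation, as in [3]. Evaluate $C$ at $i$'s true costs and the others' reports. If the lottery $x$ is selected, his expected utility is $R+\mathrm{OPT}_{-i}-C(x)$. His report affects only $x\in S_\alpha$, and an honest report minimizes $C(x)$. Finally, adding $i$ at a cheapest level to an optimal lottery for the others gives a point of $S_\alpha$. Hence $\mathrm{OPT}\le\mathrm{OPT}_{-i}+\min_jc_{ij}$, and his honest utility is at least $R-\min_jc_{ij}$. □

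## A Tightness of the Variance Bound

We adapt the example of [3, Appendix A.1]. Let $m\ge2$ and $\theta\in(0,1)$, and set $Q=nq_m+\theta(q_1-q_m)$. Let level $m$ cost $0$ and every other level cost $1$, for all providers. Moving one provider from level $m$ to level $1$ with probability $\theta$ shows that $\mathrm{OPT}\le\theta<1$.

Any rule with expected cost at most $\mathrm{OPT}$ must therefore, with positive probability, assign level $m$ to everyone. In that event the least possible variance is $v_m/n=(1+\theta\delta)\alpha$. Letting $\theta\to1$ shows that no such rule can guarantee a factor smaller than $1+\delta$ for every assignment it selects.
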